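\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Spectra of configuration models with finitely many colors:\\
What does the Bethe lattice miss?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider sparse random networks whose stubs carry finitely many colors and
are paired at random according to color, every vertex type having positive
density. Such networks may have degree correlations and communities. When the
number of types is finite, we find the limit of the whole spectrum of every
self-adjoint local operator. It is the spectrum of the random Bethe lattice
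together with the isolated eigenvalues of a second operator, which acts on
functions of the rooted lattice. These outliers appear with their exact
multiplicities, and their eigenvectors are approximately local functions of the
network. This extends the theorems of Friedman and of Bordenave and Collins from
periodic to random Bethe lattices. For the Laplacian we allow any degree
distribution with a finite mean and find the limit of the $k$-th smallest
eigenvalue for each fixed $k$. If the minimum degree is $q_m\ge3$ and the
correlations are given by a finite mixing matrix, the spectral gap is
asymptotically at least $q_m-2\sqrt{q_m-1}$ whenever the second eigenvalue of
that matrix is at most $1/\sqrt{q_m-1}$. This threshold is attained in regular
networks. The proofs rest on a supermartingale formed by resolvents and do not
count paths.
\end{abstract}

\maketitle

\section{Introduction}
\label{introduction}

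The eigenvalue density of a locally tree-like random network can be computed on
an infinite random tree, the random Bethe lattice \cite{bl10}. The density,
however, does not change when $o(N)$ of the $N$ eigenvalues are moved. It
therefore says nothing about isolated eigenvalues, although a single one may fix
the relaxation time of a random walk, the onset of synchronization, or the
outcome of spectral clustering.

Samukhin, Dorogovtsev, and Mendes \cite{sdm08} analysed the Laplacian of an
uncorrelated network with minimum degree $q_m\ge3$. They found that its density
starts at
\begin{equation}
\lambda_*=q_m-2\sqrt{q_m-1},
\label{lstar}
\end{equation}
whether or not the degree distribution is heavy tailed. They noted that a finite
network may have eigenvalues below this edge, that these govern the last stage of
relaxation, and that the Bethe lattice calculation does not reach them. They left
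that part of the spectrum as an open problem, and they did not treat correlated
networks. Here we determine the limits of these eigenvalues for a wide class of
correlated networks. When there are finitely many vertex types, we do so for
every local operator and in every gap of its spectrum.

Earlier sharp results fall mainly into two groups. In the first, the Bethe
lattice is periodic. Friedman \cite{f08} proved that a random regular graph has
no nontrivial outliers; see also Refs.~\cite{b20,hmy24}, and Ref.~\cite{bdh22}
for biregular graphs. Bordenave and Collins \cite{bc19} extended this to all
local operators on random lifts of a fixed graph, and Ref.~\cite{cgtv26} gives
another proof. In the second group the lattice is random, but the edges are
independent and the operator is special: the nonbacktracking matrix
\cite{blm18,sm22} or the closely related Bethe Hessian \cite{skz14,dm26}. For
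irregular configuration models, Dogon and Maor \cite{dogon26} recently discussed
the edge of the limiting density of the random walk. They pointed out that
knowing it does not establish convergence of the second eigenvalue.

We use the configuration model with colored stubs \cite{s03,bcap15}. There are
finitely many colors, and each vertex type has positive density. A local operator
$K$ then has two limits. One acts on square summable functions on a fixed tree.
The other, $\mathcal K$, acts on square integrable functions of the random rooted
tree, by moving the root. We call it the collective operator; in the theory of
graph limits it is the operator of a graphing \cite{bsv15}. We show that, in the
cases listed in Table~\ref{results}, the network has no outliers other than those
of $\mathcal K$.

\begin{table}[t]
\caption{Limits as $N\to\infty$. In all rows there are finitely many colors,
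every type has positive density, and the mean degree converges to that of the
limiting distribution, which is finite. $\Sigma$ is the Bethe lattice spectrum,
$\lambda_c$ is its lower edge for the Laplacian, and $\Lambda_k$ are the min-max
values of the collective Laplacian.}
\label{results}
\begin{tabular}{l|l|l}
\hline
Networks & Operator & Result\\
\hline
Finitely many types & any local $K$ &
$\spec K_N\to\Sigma\cup\spec\mathcal K$ (Theorem~\ref{t1})\\
Unbounded degrees allowed & Laplacian &
$\lambda_k\to\min(\lambda_c,\Lambda_k)$ (Theorem~\ref{t2})\\
Mixing matrix $P$, $q_m\ge3$ & Laplacian &
$\lambda_2\ge\lambda_*-o(1)$ if $\theta_2(P)\le1/\sqrt{q_m-1}$
(Theorem~\ref{t3})\\
\hline
\end{tabular}
\end{table}

Why should positivity on a tree survive in a network full of long cycles? A
positive local operator on a tree can be written as a sum of vertex terms minus a
sum of edge terms, with each edge term bounded by the term of either of its
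endpoints. Positivity is then evident: choose a root and charge every edge to its
far endpoint. A large network may have many more edges than vertices, so this
charging is no longer possible. We prove that the resulting inequality
nevertheless remains true, up to an arbitrarily small error, once the averages
over colors have been subtracted. For a vector concentrated on few vertices, the
reason is that small subgraphs are nearly forests. For a vector spread over the
network, we insert the edges one at a time and show that the inverse of the
current matrix decreases on average.

The separate treatment of concentrated and spread contributions is in the spirit
of Kahn and Szemer\'edi \cite{fks89}. Following a resolvent through low rank
updates while shifting the spectral parameter is the barrier idea of Batson,
Spielman, and Srivastava \cite{bss12}, which Srivastava and Vershynin \cite{sv13}
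applied to random vectors. The decomposition into vertex and edge terms is the
classical formula for decomposable Gaussian models \cite{l96}.

Section~\ref{formulation} defines the model and states the theorems.
Section~\ref{main} presents the main inequality, and Sec.~\ref{small} completes
its proof. In Sec.~\ref{various} we deduce the three theorems. Their limitations
are discussed in Sec.~\ref{conclusions}. The Appendices contain the resolvent
argument and two auxiliary lemmas.

\section{Formulation of the problem}
\label{formulation}

Let $\mathcal C$ be a finite set of \emph{colors} with an involution
$c\mapsto c^*$. There is a finite or countable set of \emph{types}. A type $a$
has a degree $q_a\ge1$, and each of its stubs, numbered $1,\dots,q_a$, has a
color. Every color is used by some type. For each $N$ we are given $N$ vertices,
$N_a$ of them of type $a$, and we assume throughout that
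\begin{equation}
\frac{N_a}{N}\to\Pi(a)>0,\qquad \sum_a\Pi(a)=1,\qquad
\frac1N\sum_vq_v\to\bar q=\sum_aq_a\Pi(a)<\infty .
\label{freq}
\end{equation}
These conditions imply that the degrees are uniformly integrable:
\begin{equation}
\lim_{\Delta\to\infty}\limsup_{N\to\infty}\frac1N\sum_{v:\,q_v>\Delta}q_v=0 .
\label{ui}
\end{equation}
The number $n_c$ of stubs of color $c$ must equal $n_{c^*}$, and must be even if
$c=c^*$. The network $G_N$ is a uniformly random pairing of the stubs in which
color $c$ is always paired with color $c^*$. Loops and multiple edges are kept,
and a loop contributes $2$ to the adjacency matrix $A$. We write ``whp'' for
``with probability tending to one.''

A single color gives the uncorrelated network of Ref.~\cite{sdm08}. If the types
are the vertices of a fixed graph and the colors are its directed edges, we
obtain a random lift. Colors may also record the communities or degree ranges of
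the two ends of an edge or, for bounded degrees, their neighborhoods to any fixed
depth.

Call a tree \emph{admissible} if its vertices have types and its edges pair all
their stubs according to the color rule. Let $\Omega$ be the set of rooted
admissible trees $(T,o)$. The \emph{random Bethe lattice} is the following
probability measure $\mu$ on $\Omega$. The root has type $a$ with probability
$\Pi(a)$. Recursively and independently, a free stub of color $c$ is joined to
stub $i$ of a new vertex of type $a$, where $(a,i)$ is chosen among the pairs of
color $c^*$ with probability proportional to $\Pi(a)$. Balls in a tree are always
understood to carry their types and stub numbers. Every ball of an admissible
tree has positive probability under $\mu$.

A function on $\Omega$ is \emph{local} if it depends only on a ball of fixed
radius about the root. Let $T_v\in\Omega$ be the tree of nonbacktracking walks
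from a vertex $v$ of $G_N$, that is, the universal cover of its component. A
local function $F$ defines the vector $F_N(v)=F(T_v)$. We use the standard local
convergence of the model \cite{bcap15}. For each $R$, all but $o(N)$ vertices
have no cycle within distance $R$, and for bounded local $F$,
\begin{equation}
\frac1N\sum_vF_N(v)\to\int F\,d\mu,\qquad
\frac1N\sum_vq_vF_N(v)\to\int q_oF\,d\mu
\label{loc}
\end{equation}
in probability. This follows by exploring the network from one and from two
random vertices and using Eq.~(\ref{ui}). As a local limit, $\mu$ is unimodular
\cite{al07}.

A \emph{local operator} $K$ assigns to each admissible tree a family of real
$p\times p$ matrices $K_T(x,y)=K_T(y,x)^{\mathsf T}$. We require that, for some
$r\ge1$, $K_T(x,y)$ vanishes when the distance from $x$ to $y$ exceeds $r$, and
otherwise depends only on the $r$-ball about $x$ and the position of $y$ in it.
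Complex Hermitian kernels are included by doubling $p$. Besides the operators
$K_T$ on $\ell^2(T;\R^p)$, the kernel defines a matrix $K_N$ and the
\emph{collective operator} $\mathcal K$ on $L^2(\mu;\R^p)$:
\begin{equation}
(K_Nf)(v)=\sum_{y\in T_v}K_{T_v}(o,y)f(\hat y),\qquad
(\mathcal KF)(T,o)=\sum_{y\in T}K_T(o,y)F(T,y).
\label{ops}
\end{equation}
Here $\hat y$ is the end of the walk $y$. For the adjacency and Laplacian
kernels, $K_N$ is the usual matrix.

With finitely many types, all three operators are self-adjoint, and their norms
are at most $\sup_{T,x}\sum_y\|K_T(x,y)\|$. A polynomial in $K$ is again local,
and the three constructions respect polynomials. Put
\begin{equation}
\Sigma=\overline{\bigcup_{T\ \mathrm{admissible}}\spec K_T},
\end{equation}
and let $\mathcal V_R$ be the space of the vectors $F_N$ for which $F$ depends
only on the $R$-ball. Its dimension is bounded as $N\to\infty$.

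\begin{theorem}\label{t1}
Suppose that there are finitely many types, and let $K$ be a local operator.
Outside $\Sigma$, the spectrum of $\mathcal K$ consists of isolated eigenvalues
of finite multiplicity. Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] The spectrum of $K_N$ converges in probability, in Hausdorff distance,
to $\Sigma\cup\spec\mathcal K$.
\item[(ii)] Let $I$ be a compact interval disjoint from $\Sigma$, with endpoints
outside $\spec\mathcal K$. Then whp $K_N$ and $\mathcal K$ have the same number
of eigenvalues in $I$, counted with multiplicity.
\item[(iii)] For such $I$ and any $\eta>0$ there is $R$ such that whp every unit
eigenvector of $K_N$ with eigenvalue in $I$ lies within distance $\eta$ of
$\mathcal V_R$.
\end{enumerate}
\end{theorem}

For a random lift, $\Omega$ is the vertex set of the base graph and $\mathcal K$
is the operator on that graph. In this case Theorem~\ref{t1} reduces to the
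theorem of Ref.~\cite{bc19}.

Now allow countably many types. Let $\lambda_1\le\lambda_2\le\cdots$ be the
eigenvalues of the Laplacian $L=D-A$ of $G_N$, where $D$ is the diagonal matrix
of degrees. Let $\lambda_c$ be the infimum of $\langle f,L_Tf\rangle/\|f\|^2$
over admissible trees $T$ and finitely supported $f\ne0$. Define
\begin{equation}
\mathcal E(F)=\frac12\int\sum_{y\sim o}[F(T,y)-F(T,o)]^2d\mu,\qquad
\Lambda_k=\inf_{\dim Z=k}\ \sup_{0\ne F\in Z}\frac{\mathcal E(F)}{\int F^2d\mu},
\end{equation}
where $Z$ runs over subspaces of $L^2(q_o\,d\mu)$ and $\inf\emptyset=\infty$.

\begin{theorem}\label{t2}
Under the conditions (\ref{freq}), for every fixed $k$,
$\lambda_k\to\min(\lambda_c,\Lambda_k)$ in probability. If $k>|\mathcal C|$, the
limit is $\lambda_c$.
\end{theorem}

Correlations are often specified by a \emph{mixing matrix} \cite{n03}. The
vertices are divided into finitely many classes. Let $\Pi(i,q)$ be the density of
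vertices of class $i$ and degree $q$, and let
$\omega_i=\sum_qq\Pi(i,q)/\bar q>0$. Let $P$ be a stochastic matrix with
$\omega_iP_{ij}=\omega_jP_{ji}$. Each stub of a vertex of class $i$ leads to
class $j$ with probability $P_{ij}$, independently of its other stubs. Formally,
the colors are the pairs $(i,j)$ with $P_{ij}>0$, with $(i,j)^*=(j,i)$, and the
type with stub colors $(i,j_1),\dots,(i,j_q)$ has density
$\Pi(i,q)P_{ij_1}\cdots P_{ij_q}$. Let $1=\theta_1\ge\theta_2\ge\cdots$ be the
eigenvalues of $P$.

\begin{theorem}\label{t3}
Consider this model under the conditions (\ref{freq}), with minimum degree
$q_m\ge3$. Let $k$ be the number of eigenvalues of $P$ exceeding
$1/\sqrt{q_m-1}$.
\begin{enumerate}
\item[(i)] For every $\eta>0$, whp $\lambda_{k+1}\ge\lambda_*-\eta$.
\item[(ii)] If $\Pi(i,q_m)P_{ij}\Pi(j,q_m)>0$ for some $i,j$, then
$\lambda_{k+1}\to\lambda_*$ in probability.
\item[(iii)] If all degrees equal $q_m$, then for $j\le k$,
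$\lambda_j\to q_m-(q_m-1)\theta_j-1/\theta_j<\lambda_*$ in probability.
\end{enumerate}
\end{theorem}

With one class we obtain $\lambda_2\to\lambda_*$ for uncorrelated networks with
$q_m\ge3$, including power laws with any exponent $\gamma>2$. As a correlated
example, let class $1$ consist of the vertices of degree $q_m$ and class $2$ of
all others. Then $\lambda_2\to\lambda_*$ whenever $P_{11}>0$ and
$P_{11}+P_{22}\le1+1/\sqrt{q_m-1}$.

\section{Main inequality}
\label{main}

In this section, Sec.~\ref{small}, and Appendix~\ref{resolvent}, types play no
role. We use only that $q_v\ge1$, that Eq.~(\ref{ui}) holds, that the set of
colors is fixed and finite, and that $n_c\ge N/C_0$ for a constant $C_0$. The
letter $C$ denotes constants independent of $N$. For a symmetric matrix $B$ we
write $B[x]=x^{\mathsf T}Bx$.

Fix a dimension $d$, and quadratic forms $W_c$ on $\R^d\times\R^d$ such that
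\begin{equation}
W_{c^*}(y,x)=W_c(x,y)\le\min(|x|^2,|y|^2).
\label{W}
\end{equation}
For each vertex $v$ and each stub $h$ of $v$, let $B_v$ and $U_h$ be $d\times d$
matrices, with $B_v$ symmetric, such that
\begin{equation}
\|U_h\|\le C_0,\qquad U_h^{\mathsf T}U_h\le B_v\le C_0q_v .
\label{UB}
\end{equation}
They may depend on $N$, but not on the pairing. For $s=(s_v)\in(\R^d)^N$ put
\begin{equation}
y_h=U_hs_v,\qquad \bar y_c=\frac1{n_c}\sum_{h\text{ of color }c}y_h,\qquad
\|s\|_q^2=\sum_vq_v|s_v|^2 .
\end{equation}
The symbol $\sum_{hh'}$ denotes a sum over edges, each counted once, and within
it $c$ is the color of $h$. Since deviations from an average sum to zero,
\begin{equation}
\sum_{hh'}W_c(y_h,y_{h'})=\sum_{hh'}W_c(\bar y_c,\bar y_{c^*})
+\sum_{hh'}W_c(y_h-\bar y_c,\,y_{h'}-\bar y_{c^*}).
\label{split}
\end{equation}

\begin{proposition}\label{p1}
Let $\Phi$ be a fixed quadratic form in $\bar y=(\bar y_c)$ such that
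$\sum_vB_v[s_v]\ge N\Phi(\bar y)$ for all $s$ and all large $N$. The choice
$\Phi=0$ is always possible. Then for every $\eta>0$, whp, simultaneously for
all $s$,
\begin{equation}
\mathcal F(s):=\sum_vB_v[s_v]-N\Phi(\bar y)
-\sum_{hh'}W_c(y_h-\bar y_c,\,y_{h'}-\bar y_{c^*})\ \ge\ -\eta\|s\|_q^2 .
\label{F}
\end{equation}
\end{proposition}

The bilinear form associated with $\mathcal F$ satisfies, for every pairing,
\begin{equation}
|\mathcal F(s,s')|\le C\|s\|_q\|s'\|_q,\qquad
|\mathcal F(s,s')|\le C\max_v|s_v|\sum_vq_v|s'_v| .
\label{bil}
\end{equation}
The main step in the proof of Proposition~\ref{p1} is the case of bounded
vectors, which is proved in Appendix~\ref{resolvent}.

\begin{lemma}\label{flat}
Under the assumptions of Proposition~\ref{p1}, for every $\eta>0$, whp
$\mathcal F(s)\ge-\eta N$ for all $s$ with $\max_v|s_v|\le1$.
\end{lemma}

The basic example of a form satisfying Eq.~(\ref{W}) is, for $0<z<1$,
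\begin{equation}
W^z(x,y)=\frac{2z\,x\cdot y-z^2|x|^2-z^2|y|^2}{1-z^2}
=|x|^2-\frac{|x-zy|^2}{1-z^2}.
\label{Wz}
\end{equation}
Take $d=1$, $b=z^{-1}-z$, $B_v=b$, and $U_h=\sqrt b$. For a function $f$ on the
vertices,
\begin{equation}
W^z(\sqrt b f_u,\sqrt b f_v)=2f_uf_v-z(f_u^2+f_v^2).
\label{Wscalar}
\end{equation}
Let $\bar f_c$ be the average of $f$ over the stubs of color $c$.
Proposition~\ref{p1} and Eq.~(\ref{split}) show that whp, for all $f$,
\begin{equation}
\langle f,Af\rangle\le(z+\eta)\|f\|_q^2+b\|f\|^2+CN\sum_c\bar f_c^{\,2}.
\label{hessian}
\end{equation}
For a $q$-regular network with one color, $q\ge3$, the choice $z=1/\sqrt{q-1}$
already gives Friedman's bound $2\sqrt{q-1}+o(1)$ on the second eigenvalue
of $A$.

\section{Contribution of small subgraphs}
\label{small}

For a set $S$ of vertices, let $\vol S=\sum_{v\in S}q_v$, and let $e(S)$ be the
number of edges with both ends in $S$.

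\begin{lemma}\label{sparse}
For every $\eta>0$ there is $\epsilon>0$ such that whp
$e(S)\le|S|+\eta\vol S$ for all $S$ with $\vol S\le\epsilon N$.
\end{lemma}

\begin{proof}
Let $|S|=j$ and $\vol S=V\le\epsilon N$. A violation requires
$e(S)\ge l=j+\lceil\eta V\rceil$, and we may assume $l\le V$. Reveal the partners
of the stubs of $S$ one at a time. Each partner lies in $S$ with conditional
probability at most $V/(N/C_0-2V)\le CV/N$. Hence
$\Prob(e(S)\ge l)\le2^V(CV/N)^l$. The number of sets of size $j$ is at most
$(eN/j)^j\le e^V(N/V)^j$. Summing over $j\le V$ and over $V$, we bound the
probability of a violation by
\[
\sum_{1\le V\le\epsilon N}\bigl[C(V/N)^\eta\bigr]^V .
\]
If $C\epsilon^\eta<1/2$, this tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
Fix $0<\eta<1$, choose $\epsilon\le\eta$ as in Lemma~\ref{sparse}, and assume the
conclusion of that lemma.

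Suppose first that the support of $s$ has volume at most $\epsilon N$. Put
$g_v=\max_{h\in v}|y_h|^2$, so that $g_v\le B_v[s_v]$ and
$g_v\le C_0^2|s_v|^2$. By Eq.~(\ref{W}),
\begin{equation}
\sum_{hh'}W_c(y_h,y_{h'})\le\sum_{\text{edges }uv}\min(g_u,g_v)
=\int_0^\infty e(\{g>t\})\,dt
\le\sum_vB_v[s_v]+C_0^2\eta\|s\|_q^2 .
\label{peak}
\end{equation}

Now let $s$ be arbitrary, normalized by $\|s\|_q^2=N$. Put
$j_0=\lceil\epsilon^{-2}\rceil$. For some $j\in\{1,\dots,j_0\}$, the vertices
with $\epsilon^{-j}<|s_v|\le\epsilon^{-j-1}$ contribute at most $\epsilon^2N$ to
$\|s\|_q^2$. Let $s^-$ and $s^+$ be the restrictions of $s$ to the vertices below
and above this range. Then
\begin{equation}
\max_v|s^-_v|\le\epsilon^{-j},\qquad \sum_vq_v|s^+_v|\le\epsilon^{j+1}N .
\label{levels}
\end{equation}
The first bound in Eq.~(\ref{bil}) removes the middle range, and the second
controls the cross term. Thus
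$\mathcal F(s)\ge\mathcal F(s^-)+\mathcal F(s^+)-C\epsilon N$.

By Eq.~(\ref{levels}), the support of $s^+$ has volume at most $\epsilon N$, and
its color averages are $O(\epsilon)$. Equations~(\ref{split}) and (\ref{peak})
give $\mathcal F(s^+)\ge-C\eta N$. The entries of $s^-$ are bounded by the
constant $\epsilon^{-j_0}$. Lemma~\ref{flat}, with $\eta\epsilon^{2j_0}$ in place
of $\eta$, gives $\mathcal F(s^-)\ge-\eta N$ whp, uniformly in $s$. Hence
$\mathcal F(s)\ge-C\eta N$, with $C$ independent of $\eta$.
\end{proof}

\section{Outlying eigenvalues for various networks}
\label{various}

\subsection{Finitely many types}

We need two facts, which are proved in Appendices~\ref{refine}
and~\ref{decomp}. The first allows the matrices in Proposition~\ref{p1} to
depend on neighborhoods.

\begin{lemma}\label{colors}
For each $R_0$ there is a finite set of refined colors, with an involution, and a
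rule assigning them to the stubs of $G_N$, with the following properties. The
refined color of a stub determines the neighborhood of radius $R_0$ of its edge
in the universal cover. Whp every refined color is carried by at least $N/C$
stubs. Given the refined colors of all stubs, the pairing is uniform among those
that join conjugate refined colors.
\end{lemma}

For a vertex $v$ and an edge $e=uv$ of a tree, let $\mathsf B(v)$ be the $r$-ball
about $v$, and let $\mathsf B(e)=\mathsf B(u)\cap\mathsf B(v)$. We write
$\Gamma_S$ for the principal submatrix of $\Gamma$ on a finite set $S$, and
extend its inverse by zero.

\begin{lemma}\label{junction}
Let $K$ be a local operator with parameter $r$. Suppose that $K_T\ge\eta>0$, and
let $\Gamma=K_T^{-1}$. Then
\begin{equation}
K_T=\sum_v\bigl(\Gamma_{\mathsf B(v)}\bigr)^{-1}
-\sum_e\bigl(\Gamma_{\mathsf B(e)}\bigr)^{-1}.
\label{bethe}
\end{equation}
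\end{lemma}

\begin{proposition}\label{p2}
Suppose that there are finitely many types, and that $K$ is a local operator with
$K_T\ge0$ for all admissible $T$. For every $\eta>0$ there is $R$ such that whp
$\langle f,K_Nf\rangle\ge-\eta\|f\|^2$ for all $f\perp\mathcal V_R$.
\end{proposition}

\begin{proof}
Since $\eta$ is arbitrary, we may add it to $K$ and assume $\eta\le K_T\le C$.
Let $g$ be a polynomial that is positive and uniformly close to $1/x$ on
$[\eta,C]$. Replace $\Gamma$ by $\Gamma'=g(K_T)$ on the right-hand side of
Eq.~(\ref{bethe}), and call the result $K'_T$. This is a local operator whose
entries vanish beyond distance $2r$. As $g\to1/x$, they converge to those of $K$,
uniformly in $T$. We fix $g$ so that $\|K_N-K'_N\|\le\eta$.

Lift $f$ to the universal cover. Let $s_v$ be the list of its values on the ball
$\mathsf B(v)$ about the root of $T_v$. For a stub $h$ of $v$, belonging to an
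edge $e$, define
\begin{equation}
B_v=\bigl(\Gamma'_{\mathsf B(v)}\bigr)^{-1},\qquad
y_h=U_hs_v=\bigl(\Gamma'_{\mathsf B(e)}\bigr)^{-1/2}\,s_v|_{\mathsf B(e)} .
\end{equation}
Coordinates are ordered by the stub numbers along walks from $v$, and are padded
with zeros to a common dimension $d$. The vectors $y_h$ and $y_{h'}$ at the two
ends of an edge differ only in the order of their coordinates. Summing over
vertices and edges of the cover, modulo covering transformations, gives
\begin{equation}
\langle f,K'_Nf\rangle=\sum_vB_v[s_v]-\sum_{hh'}|y_h|^2 .
\label{Kprime}
\end{equation}
For a positive definite matrix $M$ we have $M^{-1}[x]=\max_w(2w\cdot x-M[w])$.
Restricting $w$ to $\mathsf B(e)$ shows that $U_h^{\mathsf T}U_h\le B_v$.

Choose $R_0\ge r$ so large that the refined colors determine all $B_v$ and $U_h$,
and condition on these colors. We have $y_{h'}=O_cy_h$, where the permutation
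matrix $O_c$ depends only on the refined color $c$ of $h$, and
$O_{c^*}=O_c^{-1}$. The forms $W_c(x,y)=W^z(O_cx,y)$ satisfy Eq.~(\ref{W}), and
\[
W_c(y_h,y_{h'})=\frac{2z}{1+z}|y_h|^2 .
\]
By Lemma~\ref{colors}, Proposition~\ref{p1} applies to the conditioned pairing.
Indeed, it holds for every sequence of data with given constants, and hence
uniformly over such data.

Each coordinate of $n_c\bar y_c$ is a sum, over short nonbacktracking walks, of
the value of $f$ at the end of the walk multiplied by a locally determined
coefficient. Reversing the walks writes it as $\langle f,F_N\rangle$ with $F$
local. Thus, for large enough $R$, all $\bar y_c$ vanish when
$f\perp\mathcal V_R$. For such $f$, Proposition~\ref{p1} with $\Phi=0$ gives, for
any $\eta'>0$, whp
\[
\frac{2z}{1+z}\sum_{hh'}|y_h|^2\le\sum_vB_v[s_v]+\eta'\|s\|_q^2 .
\]
The degrees are bounded, so $\|s\|_q^2$ and $\sum|y_h|^2$ are at most
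$C\|f\|^2$. Taking $z$ close to $1$ and $\eta'$ small, we conclude from
Eq.~(\ref{Kprime}) that $\langle f,K'_Nf\rangle\ge-\eta\|f\|^2$. This proves the
statement with $3\eta$ in place of $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
All the spectra lie in a fixed interval $[-C,C]$. By Eq.~(\ref{loc}) and
polynomial approximation,
\begin{equation}
N^{-1}\langle F_N,\psi(K_N)F'_N\rangle\to\langle F,\psi(\mathcal K)F'\rangle
\label{elements}
\end{equation}
in probability, for local $F,F'$ and continuous $\psi$.

Let $\phi\ge0$ be continuous and vanish on $\Sigma$. Choose a polynomial $g$ with
$|g-\phi^2|\le\eta$ on $[-C,C]$. The local operator $\eta-g(K)$ is nonnegative on
all admissible trees. Let $Q_R$ be the orthogonal projection on $\mathcal V_R$.
By Proposition~\ref{p2}, for some $R$, whp
\begin{equation}
\|\phi(K_N)(1-Q_R)\|^2\le3\eta .
\label{rank}
\end{equation}

Let $\mathcal Q_R$ be the conditional expectation in $L^2(\mu;\R^p)$ given the
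$R$-ball. It has finite rank. If $F$ is local and $\mathcal Q_RF=0$, then
$\|Q_RF_N\|^2/N\to0$ in probability. Equations~(\ref{elements}) and (\ref{rank})
then give $\|\phi(\mathcal K)F\|^2\le3\eta\|F\|^2$. Local functions are dense, so
$\|\phi(\mathcal K)(1-\mathcal Q_R)\|^2\le3\eta$. Hence $\phi(\mathcal K)$ is
compact, which proves the first assertion.

The operators $\phi(K_N)$ and $\phi(\mathcal K)$ are within $2\sqrt{3\eta}$ of
$Q_R\phi(K_N)Q_R$ and $\mathcal Q_R\phi(\mathcal K)\mathcal Q_R$, respectively.
Write these compressions in the bases formed by the normalized indicators of the
possible $R$-balls, multiplied by the coordinate vectors of $\R^p$. They become
matrices of a fixed size, and the first converges to the second by
Eq.~(\ref{elements}). Since $\eta$ is arbitrary, the $j$-th largest eigenvalue of
$\phi(K_N)$ converges in probability to that of $\phi(\mathcal K)$, for every
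$j$. Here lists of eigenvalues are completed by zeros.

Suppose that $\mathcal K$ has $k$ eigenvalues in $I$. Choose continuous functions
$0\le\phi_-\le1_I\le\phi_+$ that agree with $1_I$ on
$\Sigma\cup\spec\mathcal K$. Then $\phi_\pm(\mathcal K)$ is a projection of rank
$k$. The $(k+1)$-th eigenvalue of $\phi_+(K_N)$ tends to $0$ and, if $k\ge1$, the
$k$-th eigenvalue of $\phi_-(K_N)$ tends to $1$. This proves (ii). Statement
(iii) follows from Eq.~(\ref{rank}) with $\phi=\phi_+$.

For (i) it remains to find eigenvalues near each point of $\Sigma$. Let
$\psi\ge0$ be continuous and positive at such a point. Local convergence gives
$N^{-1}\tr\psi(K_N)\to\int\tr\psi(K_T)(o,o)\,d\mu$. The integrand is nonnegative,
is a uniform limit of local functions, and is positive at some rooted admissible
tree. Every admissible ball has positive probability, so the integral is
positive.
\end{proof}

\subsection{Unbounded degrees}

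We first control the weight of hubs. Separating the degrees above and below a
large $\Delta$, and using Eq.~(\ref{ui}) and the Cauchy--Schwarz inequality, we
get $N\bar f_c^{\,2}\le\eta\|f\|_q^2+C_\eta\|f\|^2$ for any $\eta>0$ and large
$N$. Inserting this in Eq.~(\ref{hessian}) with $z=1/2$ shows that whp, for
all $f$,
\begin{equation}
\|f\|_q^2\le4\langle f,Lf\rangle+C\|f\|^2 .
\label{hubs}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t2}]
Every finite admissible ball occurs whp in $G_N$ at $k$ mutually distant places.
Placing a copy of a test function in each of them gives
$\lambda_k\le\lambda_c+o(1)$. Bounded local functions are dense in
$L^2(q_o\,d\mu)$, and $\mathcal E$ is continuous on this space. Using the vectors
$F_N$ as test functions therefore gives $\lambda_k\le\Lambda_k+o(1)$.

For the lower bound, fix $\lambda<\lambda'<\lambda_c$. A \emph{$c$-branch} is the
part of an admissible tree lying beyond a stub of color $c$, together with the
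edge of that stub. The vertex carrying the stub is its base. Let
\[
\tau_c=\inf\Bigl\{\sum_{\text{edges }xy}(f_x-f_y)^2
-\lambda'\sum_{x\ne\text{base}}f_x^2\Bigr\},
\]
where the infimum is over $c$-branches and finitely supported $f$ equal to $1$ at
the base. Taking $f=0$ elsewhere shows that $\tau_c\le1$. The branches at
different stubs of a vertex can be chosen independently. Hence, for a vertex $v$
of any type,
\[
B_v:=\sum_{h\in v}\tau_{c(h)}-\lambda'
=\inf_{T,\ f(o)=1}\langle f,(L_T-\lambda')f\rangle\ge\lambda_c-\lambda'>0,
\]
where $c(h)$ is the color of $h$ and the root has the type of $v$. In particular,
every $\tau_c$ is finite.

A vertex $v$ with a stub of color $c^*$ can be the first vertex of a $c$-branch.
Giving the values $x$ and $y$ to the base and to $v$, we obtain
\[
\tau_cx^2\le(x-y)^2+(B_v-\tau_{c^*})y^2\qquad\text{for all }x,y .
\]
Let $b_c>0$ be the infimum of $B_v$ over the types having a stub of color $c$.
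The last inequality and its counterpart for $c^*$ say that
\[
w_c(x,y):=\tau_cx^2+\tau_{c^*}y^2-(x-y)^2\le\min(b_cx^2,\,b_{c^*}y^2).
\]
On the network we have the identity
$\langle f,(L-\lambda')f\rangle=\sum_vB_vf_v^2-\sum_{uv}w_c(f_u,f_v)$, where $c$
is the color at $u$. Apply Proposition~\ref{p1} with $\Phi=0$,
$U_h=\sqrt{b_{c(h)}}$, and $W_c(x,y)=w_c(x/\sqrt{b_c},y/\sqrt{b_{c^*}})$. With
Eq.~(\ref{split}), it gives whp, for all $f$,
\begin{equation}
\langle f,(L-\lambda')f\rangle\ge-\eta\|f\|_q^2-CN\sum_c\bar f_c^{\,2}.
\label{low}
\end{equation}
For small $\eta$, Eqs.~(\ref{hubs}) and (\ref{low}) yield a constant $t>0$ such
that whp
\begin{equation}
\langle f,(L-\lambda)f\rangle\le0\quad\Longrightarrow\quad
N\sum_c\bar f_c^{\,2}\ge t\|f\|_q^2 .
\label{overlap}
\end{equation}

The matrix $S_N=D^{-1}(L-\lambda)$ is self-adjoint and uniformly bounded for the
scalar product $(f,g)_N=N^{-1}\sum_vq_vf_vg_v$. Its collective version
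$\mathcal S$ is bounded and self-adjoint on $L^2(q_o\,d\mu)$. It has the quadratic
form $\mathcal E(F)-\lambda\int F^2d\mu$, and it preserves bounded local
functions. Let $\chi_c(v)$ be the fraction of the stubs of $v$ that have color
$c$, so that $(f,\chi_c)_N=n_c\bar f_c/N$.

Suppose that $\Prob(\lambda_k\le\lambda)$ does not tend to zero. When
$\lambda_k\le\lambda$, the matrix $S_N$ has $k$ orthonormal eigenvectors $f_j$
with nonpositive eigenvalues. By Eq.~(\ref{overlap}), the $k\times|\mathcal C|$
matrix $X_{jc}=(f_j,\chi_c)_N$ satisfies $XX^{\mathsf T}\ge t'$ for a constant
$t'>0$. In particular, $k\le|\mathcal C|$.

For any continuous $\phi\ge1_{(-\infty,0]}$, the matrix
$(\chi_c,\phi(S_N)\chi_{c'})_N$ dominates $X^{\mathsf T}X$, so it has $k$
eigenvalues of size at least $t'$. By Eq.~(\ref{loc}) and polynomial
approximation, it converges in probability to the corresponding matrix of
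$\phi(\mathcal S)$, which must have the same property. Let $\phi$ decrease to
$1_{(-\infty,0]}$. We find that the spectral projection of $\mathcal S$ on
$(-\infty,0]$ has rank at least $k$, and so $\Lambda_k\le\lambda$.

Thus, for $\lambda<\lambda_c$, whp $\lambda_k>\lambda$ if either
$\lambda<\Lambda_k$ or $k>|\mathcal C|$.
\end{proof}

\subsection{Correlations given by a mixing matrix}

\begin{proof}[Proof of Theorem~\ref{t3}]
Put $z=1/\sqrt{q_m-1}$ and $b=z^{-1}-z$, so that $(1-z)q_m-\lambda_*=b$. Since
$\lambda_*\ge0$, we have $(1-z)q_v-\lambda_*\ge bq_v/q_m$. Therefore
\begin{equation}
\langle f,(L-\lambda_*)f\rangle\ge\frac b{q_m}\|f\|_q^2
-\sum_{\text{edges }uv}\bigl[2f_uf_v-z(f_u^2+f_v^2)\bigr].
\label{start}
\end{equation}

Give functions of the color the norm
$\|g\|_\omega^2=\sum_{ij}\omega_iP_{ij}g_{ij}^2$. Define an orthogonal projection
$E$ and a self-adjoint involution $J$ by $(Eg)_{ij}=\sum_lP_{il}g_{il}$ and
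$(Jg)_{ij}=g_{ji}$. On the range of $E$, the operator $EJE$ is $P$. The product
form of the type densities gives
\[
\frac1{N\bar q}\sum_v\frac1{q_v}\Bigl(\sum_{h\in v}g_{c(h)}\Bigr)^2\to
\frac1{\bar q}\sum_{i,q}\Pi(i,q)
\Bigl[q(Eg)_i^2+\sum_jP_{ij}(g-Eg)_{ij}^2\Bigr]
\le\|Eg\|_\omega^2+\frac{\|g-Eg\|_\omega^2}{q_m}.
\]
The convergence is uniform on the unit sphere, because the space is finite
dimensional. Apply the Cauchy--Schwarz inequality to
$\sum_cn_c\bar f_cg_c=\sum_vf_v\sum_{h\in v}g_{c(h)}$, with
$g=E\bar f+q_m(\bar f-E\bar f)$. Since $n_{(i,j)}/(N\bar q)\to\omega_iP_{ij}$,
we obtain, for large $N$ and all $f$,
\begin{equation}
\|f\|_q^2\ge(1-\eta)N\bar q\,
\bigl(\|E\bar f\|_\omega^2+q_m\|\bar f-E\bar f\|_\omega^2\bigr).
\label{mf}
\end{equation}

Use Proposition~\ref{p1} with $W_c=W^z$, $U_h=\sqrt b$, and $B_v=bq_v/q_m$. Take
$N\Phi$ to be $b/q_m$ times the right-hand side of Eq.~(\ref{mf}). By
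Eqs.~(\ref{split}), (\ref{Wscalar}), and (\ref{start}), whp for all $f$,
\begin{equation}
\langle f,(L-\lambda_*)f\rangle\ge
N\bar q\,\langle\bar f,\Psi\bar f\rangle_\omega-C\eta\|f\|_q^2,\qquad
\Psi=z^{-1}-J-\frac b{1+z^2}E .
\label{Psi}
\end{equation}
The operator $z^{-1}-J$ is positive, with inverse $(1+zJ)/b$. So the number of
negative eigenvalues of $\Psi$ is the number of eigenvalues greater than $1$ of
\[
\frac b{1+z^2}\,E(z^{-1}-J)^{-1}E=\frac{1+zP}{1+z^2}
\qquad\text{on the range of }E .
\]
This number is $k$. The span of the first $k+1$ eigenvectors of $L$ therefore
contains some $f\ne0$ with $\langle\bar f,\Psi\bar f\rangle_\omega\ge0$.
Equations~(\ref{Psi}) and (\ref{hubs}), applied to this $f$, prove (i).

Under the condition in (ii), there is an admissible $q_m$-regular tree whose
vertices alternate between the classes $i$ and $j$. The bottom of its spectrum is
$\lambda_*$. Hence $\lambda_c\le\lambda_*$, and (ii) follows from (i) and
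Theorem~\ref{t2}.

For (iii) we use the Kesten--Stigum martingale \cite{ks66}. Let
$P\varphi=\theta\varphi$ with $\theta>z$, and put $\nu=(q_m-1)\theta$. Let
$F^{(l)}$ be the sum of $\varphi(\text{class of }x)$ over the vertices $x$ at
distance $l$ from the root. For $l\ge1$, $\nu^{-l}F^{(l)}$ is a martingale with
respect to the classes of the first $l$ generations. Its increments have variance
$O((q_m-1)^l\nu^{-2l})$, and $\nu^2>q_m-1$. It therefore converges in $L^2(\mu)$
to a function $F$, whose conditional mean given the class of the root is
$q_m\varphi/(q_m-1)$.

For $l\ge2$, the collective adjacency operator maps $F^{(l)}$ to
$F^{(l+1)}+(q_m-1)F^{(l-1)}$. So $F$ is an eigenfunction of the collective
Laplacian with eigenvalue $q_m-\nu-1/\theta<\lambda_*$. We obtain $k$ linearly
independent eigenfunctions in this way. By (i) and Theorem~\ref{t2},
$\Lambda_{k+1}\ge\lambda_*=\lambda_c$. Their eigenvalues are therefore
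$\Lambda_1,\dots,\Lambda_k$, and Theorem~\ref{t2} gives (iii).
\end{proof}

\section{Summary, discussion, and conclusions}
\label{conclusions}

With finitely many types, all of positive density, the rooted random Bethe
lattice determines the limit of the whole spectrum of every local operator. An
outlier is always a collective mode, in which the amplitude at a vertex is
approximately a function of its neighborhood. The random arrangement of long
cycles creates no further outliers. For the Laplacian, the eigenvalues below the
lattice edge are given by the same rule for all degree distributions with a
finite mean.

This gives a precise form to the conclusion of Ref.~\cite{sdm08}. For a mixing
matrix model in which $q_m\ge3$ and vertices of minimum degree can be adjacent,
the limiting gap is $q_m-2\sqrt{q_m-1}$ regardless of the hubs, provided that
$\theta_2\le1/\sqrt{q_m-1}$. Stronger assortative mixing can lower it, and in
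regular networks always does. For irregular networks we have proved only that
this condition is sufficient; the exact limit is then given by
Theorem~\ref{t2}.

Some assumption on rare types is necessary. If $o(N)$ vertices used a color of
their own, they would form separate components and produce an extra zero
eigenvalue, without changing the Bethe lattice. We have not treated infinitely
many colors, or gaps inside the spectrum when the degrees are unbounded.
Finally, our theorems give limits but no rates. The $(\ln\ln N)^{-2}$ approach of
$\lambda_2$ to the edge, estimated in Ref.~\cite{sdm08}, and the fluctuations of
$\lambda_2$ are not addressed here.

\appendix

\section{Resolvent argument for bounded vectors}
\label{resolvent}

We prove Lemma~\ref{flat}. Fix a small $\epsilon>0$. By Eqs.~(\ref{ui}) and
(\ref{bil}), there is $\Delta$ such that, for large $N$, setting $s_v=0$ wherever
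$q_v>\Delta$ changes $\mathcal F(s)$ by at most $\epsilon N$ whenever
$\max|s_v|\le1$. We work in the Euclidean space $\mathcal H$ of vectors vanishing
at these vertices. Constants $C'$ may depend on $\epsilon$ and $\Delta$, while
constants $C$ may not. Regard $U_h$ as a map $\mathcal H\to\R^d$, and let
$\bar U_c$ be its average over the stubs of color $c$. Then
\begin{equation}
\sum_hU_h^{\mathsf T}U_h\le C' .
\label{frame}
\end{equation}

\subsection{Inserting the edges}

List the $m$ edges in uniformly random order, with uniformly random orientations,
as $(h_1,h'_1),\dots,(h_m,h'_m)$. Let $\E_k$ and $\Prob_k$ be conditional on the
first $k-1$ pairs. Under $\Prob_k$, the stub $h_k$ is uniform among the free
stubs. Given also $h_k$, of color $c$, the stub $h'_k$ is uniform among the other
free stubs of color $c^*$.

Call step $k$ \emph{early} if, before it, every color has at least
$\epsilon N+1$ free stubs. By the law of large numbers for sampling without
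replacement, whp all but $C\epsilon N$ steps are early. Put
\[
\bar U'_k=\E_k[U_{h'_k}\mid h_k],\qquad
V_k=\bigl(U_{h_k}-\bar U_c,\ U_{h'_k}-\bar U'_k\bigr):
\mathcal H\to\R^d\times\R^d .
\]
At an early step, Eq.~(\ref{frame}) gives, for any $w$ determined by the past,
\begin{equation}
\E_k|U_{h_k}w|^2\le\frac{C'|w|^2}N,\qquad
\E_k\bigl[|U_{h'_k}w|^2\mid h_k\bigr]\le\frac{C'|w|^2}N,\qquad
\|\bar U_c\|^2+\|\bar U'_k\|^2\le\frac{C'}N .
\label{spread}
\end{equation}

We construct positive definite matrices $H_k$ on $\mathcal H$, starting from
\[
H_0[s]=\sum_vB_v[s_v]-N\Phi(\bar y)+\epsilon|s|^2\ \ge\ \epsilon|s|^2 .
\]
Given $H_{k-1}$, put $M_k=(H_{k-1}+\epsilon/N)^{-1}$. Let $\delta>0$ be a small
constant, chosen below. We call step $k$
\begin{itemize}
\item \emph{good} if $V_kM_kV_k^{\mathsf T}\le1+\epsilon$;
\item \emph{open} if it is early, $\|M_k\|\le N^{3/4}$, and
$\Prob_k(\text{not good})\le\delta$;
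\item \emph{accepted} if it is open and good.
\end{itemize}
Whether a step is open is determined by the past. With $\kappa=1/(1+\epsilon)$,
define
\begin{equation}
H_k[s]=M_k^{-1}[s]-\kappa\,1_{\{k\text{ accepted}\}}W_c(V_ks).
\label{update}
\end{equation}
At a good step, $\kappa|V_ks|^2\le M_k^{-1}[s]$. By Eq.~(\ref{W}),
$W_c(u)\le|u|^2/2$ for $u\in\R^{2d}$. Hence $H_k\ge M_k^{-1}/2>0$, and the
construction continues to $k=m$. We must show that few steps are rejected.

\subsection{The supermartingale}

Fix a deterministic $x\in\mathcal H$, and put $X_k=H_k^{-1}[x]$ and
$a_k=|M_kx|^2/N$. The resolvent identity gives
\begin{equation}
M_k[x]\le X_{k-1}-\epsilon a_k .
\label{shift}
\end{equation}
At an accepted step, write $(\xi,\xi')=V_kM_kx$, and substitute $s=M_kx+w$ in
$X_k=\max_s(2x\cdot s-H_k[s])$. This gives
\[
X_k=M_k[x]-\min_w\bigl\{M_k^{-1}[w]-\kappa W_c((\xi,\xi')+V_kw)\bigr\}
\le M_k[x]-\Theta_c(\xi,\xi'),
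\]
where
\[
\Theta_c(\xi,\xi')=\kappa\min_{u,u'\in\R^d}
\bigl\{|u|^2+|u'|^2-W_c(\xi+u,\xi'+u')\bigr\}.
\]
The minimum is finite, and $\Theta_c$ is a quadratic form independent of $N$.

Here we use the full condition (\ref{W}). It gives $W_c(\xi+u,u')\le|u'|^2$, so
that $\Theta_c(\xi,0)\ge0$. In the same way $\Theta_c(0,\xi')\ge0$. Consequently
$-\Theta_c(\xi,\xi')\le\xi\cdot Y_c\xi'$ for a fixed matrix $Y_c$. At every step,
therefore,
\begin{equation}
X_k\le X_{k-1}-\epsilon a_k+Z_k,\qquad
Z_k=1_{\{k\text{ accepted}\}}\ \xi\cdot Y_c\xi' .
\label{step}
\end{equation}

Consider an open step. Both $c$ and $\xi$ are determined by the past and $h_k$,
while $\E_k[\xi'\mid h_k]=0$. Hence $\E_k[\xi\cdot Y_c\xi']=0$. By
Eq.~(\ref{spread}), $\E_k[|\xi|^2|\xi'|^2]\le C'a_k^2$. Applying the
Cauchy--Schwarz inequality on the event that the step is not good, we obtain
\[
\E_kZ_k^2\le C'a_k^2,\qquad |\E_kZ_k|\le C'\sqrt\delta\,a_k .
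\]
We now fix $\delta$ so that $C'\sqrt\delta\le\epsilon/2$. At a step that is not
open, $Z_k=0$. Thus
\begin{equation}
0\le X_k\le X_0-\frac\epsilon2\sum_{j\le k}a_j+\mathcal M_k,\qquad
\mathcal M_k=\sum_{j\le k}(Z_j-\E_jZ_j),
\label{super}
\end{equation}
and $\mathcal M_k$ is a martingale.

This has two consequences. First, $\E\sum_ka_k\le2X_0/\epsilon$. Summing over an
orthonormal basis of vectors $x$, we get
\begin{equation}
\sum_k\E\tr M_k^2\le C'N^2 .
\label{trace}
\end{equation}
Second, let $|x|\le C_0$, and stop at the first $k$ with $X_k>X_0+\epsilon/8$. At
an open step up to that time,
$a_k\le\|M_k\|\,M_k[x]/N\le C'N^{-1/4}$. The second moment of the stopped
martingale is therefore at most $C'N^{-1/4}\E\sum_ka_k\le C'N^{-1/4}$. By
Eq.~(\ref{super}) and Chebyshev's inequality,
\begin{equation}
\Prob\Bigl(\max_kX_k>X_0+\epsilon/8\Bigr)\le C'N^{-1/4}.
\label{stay}
\end{equation}

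\subsection{Counting the rejected steps}

Let $B$ be the block diagonal matrix of the $B_v$ on $\mathcal H$. By
Eq.~(\ref{UB}), $U_h(B+\epsilon)^{-1}U_h^{\mathsf T}\le1$. The difference
$H_0^{-1}-(B+\epsilon)^{-1}$ has rank at most $d|\mathcal C|$ and norm at most
$1/\epsilon$. By Eq.~(\ref{frame}),
\[
\sum_h\bigl\|U_h\bigl[H_0^{-1}-(B+\epsilon)^{-1}\bigr]U_h^{\mathsf T}\bigr\|\le C'.
\]
So all but $C'$ stubs satisfy $U_hH_0^{-1}U_h^{\mathsf T}\le1+\epsilon/8$.

Apply Eq.~(\ref{stay}) to $x=U_h^{\mathsf T}u$, with $u$ in a sufficiently fine
finite net of the unit sphere of $\R^d$. Since $M_k\le H_{k-1}^{-1}$, the
expected number of stubs that ever violate
\begin{equation}
U_hM_kU_h^{\mathsf T}\le1+\epsilon/2
\label{diag}
\end{equation}
is at most $C'N^{3/4}$.

For large $N$, an early step is good if the following three conditions hold:
\begin{enumerate}
\item[(a)] $\|M_k\|\le N^{3/4}$;
\item[(b)] both $h_k$ and $h'_k$ satisfy Eq.~(\ref{diag});
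\item[(c)] $\|U_{h_k}M_kU_{h'_k}^{\mathsf T}\|\le\epsilon/4$.
\end{enumerate}
Indeed, (b) and (c) give $\|(U_{h_k},U_{h'_k})M_k^{1/2}\|^2\le1+3\epsilon/4$. By
(a) and Eq.~(\ref{spread}), subtracting the averages changes this norm by at most
$C'N^{-1/8}$.

By Eq.~(\ref{trace}), the expected number of steps violating (a) is at most
$C'N^{1/2}$. At an early step, each of $h_k$ and $h'_k$ takes any given value
with conditional probability at most $1/(\epsilon N)$. So the expected number of
early steps violating (b) is at most $C'N^{3/4}$. At an early step we also have,
by Eq.~(\ref{frame}),
\[
\E_k\|U_{h_k}M_kU_{h'_k}^{\mathsf T}\|^2
\le\frac{C'}{N^2}\sum_{h,h'}\|U_hM_kU_{h'}^{\mathsf T}\|_{\mathrm{HS}}^2
\le\frac{C'}{N^2}\tr M_k^2,
\]
where the sum is over all pairs of stubs. By Eq.~(\ref{trace}), the expected
number of early steps violating (c) is at most $C'$.

Thus the expected number of early steps that are not good is $o(N)$. By Markov's
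inequality, the same holds for early steps with
$\Prob_k(\text{not good})>\delta$. We conclude that whp all but $C\epsilon N$
steps are accepted.

\subsection{Return to the network}

Let $s$ minimize $\mathcal F$ over the vectors in $\mathcal H$ with
$\max|s_v|\le1$. Choose it as a function of the pairing alone. Given the pairing,
the edges that remain before step $k$ form a uniformly random subset of a given
size. The sum of $y_h-\bar y_c$ over the free stubs of any color $c$ therefore
has mean zero and variance $O(N)$. Hence
\[
\E\sum_{k\text{ early}}|\bar U'_ks-\bar y_{c^*}|\le C'N^{1/2},
\]
where $c$ is the color of $h_k$. Replacing $W_c(V_ks)$ at the accepted steps by
the corresponding term of Eq.~(\ref{F}) thus makes a total error $o(N)$, in
probability.

Each edge term of Eq.~(\ref{F}) is bounded by $C$. The rejected steps, the factor
$\kappa$, and the multiples of the identity that we have added contribute at most
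$C\epsilon N$ in total. Therefore whp
\[
\mathcal F(s)\ge H_m[s]-C\epsilon N\ge-C\epsilon N .
\]
Since $C$ does not depend on $\epsilon$, this proves Lemma~\ref{flat}.\qed

\section{Refinement of the colors}
\label{refine}

We prove Lemma~\ref{colors}. The encoding of neighborhoods by colors follows
Ref.~\cite{bcap15}. Let $\sigma h$ be the partner of a stub $h$. Let $\beta_0(h)$
consist of the type of its vertex and the number of $h$. Recursively, let
$\beta_{j+1}(h)$ consist of $\beta_0(h)$ and the ordered list of the
$\beta_j(\sigma g)$, where $g$ runs over the other stubs of that vertex. Then
$\beta_j(h)$ describes the tree behind $h$ to depth $j$, and determines
$\beta_i(h)$ for $i\le j$.

The refined color of $h$ is the pair $(\beta_{R_0}(h),\beta_{R_0}(\sigma h))$,
and conjugation exchanges the two entries. This pair determines the required
neighborhood. Only finitely many pairs occur in admissible trees, and by
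Eq.~(\ref{loc}) each of them has positive limiting density.

Let $\sigma'$ be any pairing that joins conjugate refined colors, these colors
being computed from $\sigma$. We show by induction that
$\beta_j^{\sigma'}=\beta_j^\sigma$ for $j\le R_0$. This is clear for $j=0$. If it
holds for $j$, then for every stub $g$,
\[
\beta_j^{\sigma'}(\sigma'g)=\beta_j^{\sigma}(\sigma'g)=\beta_j^{\sigma}(\sigma g),
\]
because the refined color of $\sigma'g$ is conjugate to that of $g$. This gives
the induction step. At $j=R_0$ it shows that $\sigma'$ produces the same refined
colors as $\sigma$. So the pairings producing a given assignment of refined colors
are exactly those that join conjugate refined colors, and the conditional law is
uniform on them.\qed

\section{Decomposition of a positive operator on a tree}
\label{decomp}

We prove Lemma~\ref{junction}; for finite matrices see Ref.~\cite{l96}. For a
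finite set $S$, put $\pi_S=(\Gamma_S)^{-1}\Gamma$. The vector $\pi_Sf$ is the
unique vector supported in $S$ for which $\Gamma(f-\pi_Sf)$ vanishes on $S$.

Let $f$ be supported at a single vertex $x$. For $v\ne x$, let $e=uv$ be the
first edge on the path from $v$ to $x$. The complement of $\mathsf B(e)$ consists
of a part $Y$ on the side of $u$ and a part $Z$ on the side of $v$. Their
distance exceeds $r$, so $K_T$ has no entries between them.

Put $g=\Gamma(f-\pi_{\mathsf B(e)}f)$. Then $g$ vanishes on $\mathsf B(e)$, and
$K_Tg=f-\pi_{\mathsf B(e)}f$ vanishes on $Z$. So the restriction of $g$ to $Z$ is
annihilated by the compression of $K_T$ to $Z$. This compression is strictly
positive, and hence $g=0$ on $Z$. Since $\mathsf B(v)\subset\mathsf B(e)\cup Z$,
it follows that $\pi_{\mathsf B(v)}f=\pi_{\mathsf B(e)}f$.

The map $v\mapsto e$ is a bijection from the vertices other than $x$ onto the
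edges. Therefore, with sums that are finite at each vertex,
\[
\Bigl(\sum_v\pi_{\mathsf B(v)}-\sum_e\pi_{\mathsf B(e)}\Bigr)f
=\pi_{\mathsf B(x)}f=f .
\]
The right-hand side of Eq.~(\ref{bethe}) is a bounded operator, and we have shown
that it is a left inverse of $\Gamma$. It therefore equals $K_T$.\qed

\end{document}
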